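\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\X}{\bm{X}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ih}{\widehat{I}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\di}[1]{\langle #1\rangle}
\newenvironment{pf}[1]{\par\bigskip\noindent{\bf #1.}\ \ }{\hfill$\Box$\par\bigskip}

\begin{document}
\title{Posterior Robustness to Integer-Valued Outliers\\ and the Arithmetic of the Design}
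\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robustness theorems for Bayesian regression with log-Pareto errors usually let the outliers move along a fixed line.
We ask how many outliers are rejected uniformly when the responses are integers, the design is in general position, and the prior has Student-type tails in the coefficients and polynomial mass at small scales.
For almost every design we find the exact threshold, which is free of the dimension, and we show that no design does better (with an intercept, ties among the outliers must be limited).
Particular designs do much worse.
The asymptotic proportion of outliers that can be rejected is $1/2$ for almost every design, at most $(D-1)/(2D-1)$ if a covariate takes values in a number field of degree $D\ge2$, and exactly $1/(1+\mu)$ for the single covariate $x_i=i+\xi$, where $\xi$ has irrationality exponent $\mu$.
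For algebraic designs without large exact fits, we locate the threshold up to an additive constant.

\par\vspace{4mm}
{\it Key words and phrases:\ Bayes, breakdown point, Diophantine approximation, linear regression, posterior robustness, Subspace Theorem.}
\end{abstract}

\section{Introduction}
A Bayesian analysis is robust to outliers if the posterior forgets them as they move away from the other observations (O'Hagan, 1979).
Desgagn\'e (2015) showed that log-regularly varying errors give this property in the location-scale model.
For regression with $p$ coefficients, $k$ nonoutliers and $\ell$ outliers, Gagnon et al.\ (2020) proved it when $k\ge\ell+2p-1$.
Hamura et al.\ (2022) needed only $k\ge\ell+p$, for priors under which the scale $\si$ has enough negative moments.
Hamura (2023) kept the condition $k\ge\ell+p$ and dispensed with the negative moments by treating a Student-type prior on the coefficients as $p$ further observations.
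More recently, Gagnon (2025) reached $k\ge\ell$ for light-tailed priors on the coefficients, again with negative moments of $\si$.

These conditions are commonly read as a breakdown point of $1/2$.
A breakdown point, however, refers to the worst placement of the outliers (Donoho and Huber, 1983; see Marusic et al., 2025, for a posterior version), whereas the theorems above concern one line $y_i=a_i+b_i\om$, $\om\to\infty$, at a time.
The difference matters most for the priors of Hamura (2023), which allow $\si$ to be small.
Real-valued outliers can then be put exactly on a hyperplane, and the posterior can become improper, as Fern\'andez and Steel (1999) observed for Student-$t$ errors.
But responses are recorded in some unit, and integers can in general only come close to such a hyperplane.
How close they can come is a question of Diophantine approximation.

Our aim is to find how far the theorem of Hamura (2023) can be pushed for arbitrary integer-valued outliers.
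Suppose that the design is in general position, that the coefficients have conditionally independent $t_\nu$-type priors with scale $\si$, and that the prior probability of $\si\le t$ is of order $t^\alpha$.
We show that, for almost every design, $\ell\ge2$ outliers are rejected uniformly if and only if
\[
\ell<k+\nu+\min\Big\{1,\frac{\alpha+\nu}{\ell-1}\Big\},
\]
and that this condition is necessary for every design.
With an intercept, the same holds if few outliers are tied.
Thus the term $p$ and the restriction to a line can both be removed.
On the other hand, ``almost every'' cannot be weakened to ``in general position''.
For $p=1$ and $x_i=i+\sqrt2$, slightly more than a third of a large sample can carry the posterior away, even though all the posteriors involved are proper.
We explain such examples by means of Schmidt's Subspace Theorem.

Section \ref{sec:model} introduces the model and the notion of uniform robustness.
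Section \ref{sec:conditions} states the results and relates them to earlier ones.
They are proved in Section \ref{sec:proof} from three lemmas, the last of which is established in the Appendix.
Elementary facts about the error density and about propriety are collected in the Supplementary Material.

\section{The Model}
\label{sec:model}
Let $\gamma>0$ and $\Lambda(u)=\{1+\log(1+u)\}^{1+\gamma}$.
We use the error density $f$ of Hamura (2023) and its rescalings,
\[
f(z)=\frac{\gamma/2}{(1+|z|)\Lambda(|z|)},\qquad
f_\si(r)=\frac{f(r/\si)}{\si}=\frac{\gamma/2}{(\si+|r|)\Lambda(|r|/\si)}.
\]
For $i\in I=\{1,\dots,n\}$, observation $i$ has likelihood $f_\si(r_i)$, where $r_i=y_i-\x_i^\top\bbe$, $\bbe\in\R^p$ and $\si>0$.
The design matrix $\X=(x_{ij})$ has rows $\x_i^\top$.
The prior $\pi(\bbe,\si)=\pi(\bbe|\si)\pi(\si)$ is proper.
For $\Ic\subset I$, put
\[
m(\y_\Ic)=\int\pi(\bbe,\si)\prod_{i\in\Ic}f_\si(r_i)\,d(\bbe,\si),\qquad
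p(\bbe,\si|\y_\Ic)=\frac{\pi(\bbe,\si)\prod_{i\in\Ic}f_\si(r_i)}{m(\y_\Ic)}.
\]
The responses are integers and enter the likelihood as recorded.
The covariates are exact real numbers.

Split $I$ into a set $\Kc$ of $k\ge1$ nonoutliers and a set $\Lc$ of $\ell\ge2$ outliers.
Throughout, $\y_\Kc\in\Z^\Kc$ is fixed and is assumed to satisfy $m(\y_\Kc)<\infty$.
Let $\Yc_g$ be the set of $\y_\Lc\in\Z^\Lc$ in which no value occurs more than $g$ times, so that $\Yc_\ell=\Z^\Lc$.
We call the posterior {\it uniformly robust} on $\Yc_g$ if it is proper for all $\y_\Lc\in\Yc_g$ with $\min_{i\in\Lc}|y_i|$ large enough and
\[
\lim_{\om\to\infty}\ \sup_{\y_\Lc\in\Yc_g,\ \min_{i\in\Lc}|y_i|\ge\om}\ \int|p(\bbe,\si|\y)-p(\bbe,\si|\y_\Kc)|\,d(\bbe,\si)=0.
\]
The outliers may thus depend on the design and may diverge at unrelated rates.
We say that the posterior {\it breaks down} on $\Yc_g$ if
\[
R(\y)=m(\y)\Big/\prod_{i\in\Lc}f(y_i)\in(0,\infty]
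\]
tends to infinity along some sequence in $\Yc_g$ with $\min_{i\in\Lc}|y_i|\to\infty$.
By Lemma \ref{lem:f}, the posteriors along such a sequence, when proper, give probability tending to zero to every compact subset of $\R^p\times(0,\infty)$.
Breakdown therefore excludes uniform robustness.
When no set is named, $\Z^\Lc$ is meant.

As in Hamura (2023), we represent the prior by additional rows.
Let $\Pc=\{-1,\dots,-p\}$ and $\Ih=\Pc\cup I$, and put $y_{-j}=0$ and $\x_{-j}=\bm e_j$, the $j$th unit vector.
For $A\subset\Ih$, the matrix with rows $\x_i^\top$, $i\in A$, is denoted by $\X_A$.
The design is in {\it general position} if $\X_A$ is invertible whenever $|A|=p$, or equivalently if no minor of $\X$ vanishes.
We write $\|\cdot\|$ for the maximum norm, $\di{u}$ for the distance from $u$ to $\Z$, and $u_+=\max\{u,0\}$.

\section{Conditions for Uniform Posterior Robustness}
\label{sec:conditions}
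Fix $\nu>0$ and $\alpha\ge0$.
Robustness is proved under the first of the following conditions and breakdown under the second.
\begin{itemize}
\item[(A1)] For some $M>0$, all $(\bbe,\si)$ and all $0<t\le1$,
\[
\pi(\bbe|\si)\le\frac{M}{(1+\|\bbe\|/\si)^\nu}\prod_{j=1}^p\frac1{\si+|\beta_j|},\qquad \Pr(\si\le t)\le Mt^\alpha.
\]
\item[(A2)] For some $M>0$, all $(\bbe,\si)$ and all $0<t\le1$,
\[
\pi(\bbe|\si)\ge\frac1M\prod_{j=1}^p\frac{1/\si}{(1+|\beta_j|/\si)^{1+\nu}},\qquad
\Pr(t/2<\si\le t)\ge\frac{t^\alpha}{M\{1+\log(1/t)\}^{1+\gamma/2}}.
\]
\end{itemize}
Every prior allowed in Theorem 3.1 of Hamura (2023) satisfies (A1) with the same $\nu$ and with $\alpha=0$.
Both conditions hold if, given $\si$, the $\beta_j/\si$ are independent $t_\nu$ variables, and $\si$ is gamma with shape $\alpha$ or half-Cauchy ($\alpha=1$).

\begin{thm}
\label{thm:generic}
Consider the inequality
\begin{equation}
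\ell<k+\nu+\min\Big\{1,\frac{\alpha+\nu}{\ell-1}\Big\}.\label{eq:main}
\end{equation}
\begin{itemize}
\item[{\rm(i)}] Assume {\rm(A1)} and \eqref{eq:main}.
Then the posterior is uniformly robust for Lebesgue almost every $\X$.
It is also uniformly robust for every $\X$ with algebraic entries whose minors of all orders, together with $1$, are linearly independent over $\Q$.
\item[{\rm(ii)}] Assume {\rm(A1)} and \eqref{eq:main}.
Let $p\ge2$, let $x_{i1}=1$ for all $i\in I$, and let $1\le g<1+\alpha+\nu$.
Then the posterior is uniformly robust on $\Yc_g$ for almost every choice of the other columns.
\item[{\rm(iii)}] Assume {\rm(A2)} and that \eqref{eq:main} fails.
Then the posterior breaks down for every $\X$ in general position.
If moreover $p\ge2$ and $x_{i1}=1$ for all $i\in I$, it breaks down on $\Yc_1$.
\end{itemize}
The null sets in {\rm(i)} and {\rm(ii)} do not depend on $\Kc$, $\y_\Kc$, $\gamma$ or the prior.
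\end{thm}

An explicit design covered by (i) has the square roots of $np$ distinct primes as entries, since the square roots of squarefree integers are linearly independent over $\Q$.
A limit on ties is needed in (ii): under (A2), more than $1+\alpha+\nu$ tied responses make the posterior improper.
Part (iii) does not rely on impropriety, because under (A1), for almost every $\X$, the posterior is proper for all nonzero integer responses.
Both facts are contained in Lemma \ref{lem:proper}.

Condition \eqref{eq:main} holds whenever $\ell\le k+\nu$.
It is therefore weaker than the conditions on $\ell$ in Gagnon et al.\ (2020), Hamura et al.\ (2022), Hamura (2023) and Gagnon (2025), and it allows $p>n$.
Those papers treat real responses, so their theorems are not special cases of ours.
Part (iii) does not conflict with results for generic lines, such as that of Hamura et al.\ (2024) for contamination models, where $\ell$ is unrestricted.
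Our outliers are rounded multiples of a column of $\X_\Lc$, a direction that such results exclude.

The theorem also gives the best condition for the whole class of priors in Hamura (2023).
That class contains priors satisfying (A2) with $\alpha=0$: take independent $t_\nu$ priors for the $\beta_j/\si$ and $\pi(\si)\propto\si^{-1}\{1+\log(1/\si)\}^{-1-\gamma/2}$ on $(0,1]$, with an exponential right tail.
Hence, for almost every design and nonzero $y_i$, $i\in\Kc$, uniform robustness holds throughout the class with index $\nu$ if and only if \eqref{eq:main} holds with $\alpha=0$, that is,
\[
(\ell-k)(\ell-1)<\nu\ell.
\]

The next result shows that the exceptional designs can behave very differently.
The irrationality exponent $\mu\in[2,\infty]$ of an irrational $\xi$ is the supremum of the $u$ such that $\di{q\xi}\le q^{1-u}$ for infinitely many positive integers $q$.

\begin{thm}
\label{thm:example}
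Let $p=1$ and $x_i=i+\xi$ for $i\in I$, where $\xi$ is irrational with exponent $\mu$.
Let $\ell>1+\alpha+\nu$.
Under {\rm(A1)}, the posterior is uniformly robust if
\[
\ell+(\mu-1)(\ell-1-\alpha-\nu)<k+1+\nu.
\]
Under {\rm(A2)}, it breaks down if the reverse strict inequality holds.
\end{thm}

The critical proportion $\ell/n$ thus tends to $1/(1+\mu)$.
This limit is $1/3$ for almost every $\xi$ and, by Roth's theorem, for every algebraic irrational $\xi$.
For a Liouville number, a fixed number of outliers overrules any number of nonoutliers.
As an illustration, take $n=100$, a Cauchy prior for $\beta/\si$, a half-Cauchy prior for $\si$, and $\xi=(1+\sqrt5)/2$.
The condition $k\ge\ell+p$ allows $49$ outliers, and almost every design rejects $50$.
The present design rejects $34$ but breaks down with $36$, along $y_i=iF_N+F_{N+1}$, where $F_N$ is the $N$th Fibonacci number.

For general algebraic designs, the loss is measured by a ratio of dimensions.
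A subspace of $\R^A$ is {\it rational} if it is spanned by integer vectors.
For $A\subset\Ih$ with $|A|>p$, let $V_A=\X_A\R^p$ and
\[
\lambda(A)=\min\Big\{\frac{\dim W}{\dim(W\cap V_A)}-1\ :\ W\subset\R^A\text{ rational},\ W\cap V_A\ne\{0\}\Big\}.
\]
Then $\lambda(A)=0$ exactly when $V_A$ contains a nonzero integer vector, which is an exact fit on the rows $A$.
If $p=1$, then $\lambda(A)+1$ is the dimension over $\Q$ of the span of the $x_i$, $i\in A$.
We put $\lambda(A)=0$ when $|A|\le p$, and
\[
\Ac=\{A\subset\Ih:\ |A\setminus\Lc|\le p-1,\ |A|\ge p+\alpha+\nu\}.
\]

\begin{thm}
\label{thm:algebraic}
Let $\X$ have algebraic entries and be in general position, and suppose that $\lambda(A)>0$ for all $A\in\Ac$.
Let
\[
\Delta^*=\max_{A\in\Ac}\frac{|A|-p-\alpha-\nu}{\lambda(A)},
\]
where an empty maximum is $0$.
\begin{itemize}
\item[{\rm(i)}] Under {\rm(A1)}, the posterior is uniformly robust if $\ell+\Delta^*<k+1+\nu$.
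\item[{\rm(ii)}] Under {\rm(A2)}, it breaks down if $\ell+\Delta^*>k+1+\nu+(p^2-1)(2+\nu)$.
\end{itemize}
\end{thm}

For $p=1$ only the case of equality is left undecided.
For $p\ge2$ we have not closed the gap, but it depends on neither $n$ nor $\X$.

\begin{cor}
\label{cor:field}
Let $\xi>0$ be algebraic of degree $D\ge2$, and consider the inequality
\begin{equation}
\ell+\frac{(\ell-1-\alpha-\nu)_+}{D-1}<k+1+\nu.\label{eq:field}
\end{equation}
\begin{itemize}
\item[{\rm(i)}] Assume {\rm(A2)} and the reverse strict inequality.
Then the posterior breaks down for every design in general position that has a column with entries in $\Q(\xi)$.
\item[{\rm(ii)}] Assume {\rm(A1)} and \eqref{eq:field}, and either that $\alpha+\nu>pD-2$ or that $p=1$ and $\ell\ge D$.
Then the posterior is uniformly robust for the design $x_{ij}=\sum_{h=0}^{D-1}\xi^h\,i^{(j-1)D+h}$, which is in general position.
\end{itemize}
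\end{cor}

For priors covered by both parts, the best asymptotic proportion of outliers over a field of degree $D$ is therefore $(D-1)/(2D-1)$, that is, $1/3,2/5,3/7,\dots$.

\section{Proofs of the Results of Section \ref{sec:conditions}}
\label{sec:proof}
From now on, $\X$ is in general position.
This holds for almost every design, with or without an intercept, and for the algebraic designs in Theorem \ref{thm:generic}(i).
Constants implied by $\lesssim$ and $\gtrsim$ may depend on $\X$, $\y_\Kc$, $\gamma$, the prior and $\ep>0$, but not on $B$, $\bbe$, $\si$ or $\y_\Lc$.
The letter $B$ denotes a sufficiently large power of $2$.
Let
\[
\Omega_B=\{\bbe:B\le\|\bbe\|<2B\},\qquad
Q(B,\si;\y)=\int_{\Omega_B}\prod_{i\in\Ih}\frac1{\si+|r_i|}\,d\bbe,
\]
and let $\rho_1\le\dots\le\rho_{p+n}$ be the ordered values of $|r_i|$, $i\in\Ih$.

We begin with the device of integrating out the $p$ smallest residuals, used by Gagnon et al.\ (2020) and Hamura (2023).
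By general position, there is $c>0$ such that, for each $\bbe$, at most $p-1$ indices $i\in\Ih$ satisfy $|\x_i^\top\bbe|<2c\|\bbe\|$.
Hence
\begin{equation}
\text{for $\bbe\in\Omega_B$, at most $p-1$ indices $i\in\Pc\cup\Kc$ satisfy $|r_i|<cB$,}\label{eq:large}
\end{equation}
and so the $k+1$ largest $\rho_j$ are at least $cB$.
If $S\subset\Ih$, $|S|=p$ and $\si\le B$, the substitution $\bbe\mapsto\X_S\bbe$ gives
\begin{equation}
\int_{\Omega_B}\prod_{i\in S}\frac1{\si+|r_i|}\,d\bbe\lesssim\{\log(2B/\si)\}^p.\label{eq:log}
\end{equation}
Splitting according to the set $S$ that carries the $p$ smallest residuals, we obtain, for measurable $E\subset\Omega_B$ and $\si\le B$,
\begin{equation}
\int_E\prod_{i\in\Ih}\frac{1}{\si+|r_i|}\,d\bbe
\lesssim(B/\si)^\ep\sup_E\prod_{j=p+1}^{p+n}\frac1{\si+\rho_j}
\lesssim\frac{(B/\si)^\ep}{B^{k+1}}\sup_E\prod_{j=p+1}^{p+\ell-1}\frac1{\si+\rho_j}.\label{eq:order}
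\end{equation}
In particular,
\begin{equation}
Q(B,\si;\y)\lesssim(B/\si)^\ep B^{-k-1}\si^{-(\ell-1)}\qquad(\si\le B).\label{eq:trivial}
\end{equation}
The first lemma reduces robustness to improving this bound for small $\si$.

\begin{lem}
\label{lem:upper}
Assume {\rm(A1)}.
Let $\Delta\ge0$ and $\eta$ satisfy $\ell+\Delta<k+1+\nu$ and $\eta<\alpha+\nu$.
Suppose that, for each $\ep>0$,
\[
Q(B,\si;\y)\lesssim(B/\si)^\ep B^{\Delta-k-1}\si^{-\eta}\qquad(\si\le1,\ \y_\Lc\in\Yc_g).
\]
Then the posterior is uniformly robust on $\Yc_g$.
\end{lem}

\begin{pf}{Proof}
Put $h_0=\pi(\bbe,\si)\prod_{i\in\Kc}f_\si(r_i)$ and $h=h_0\prod_{i\in\Lc}\{f_\si(r_i)/f(y_i)\}$.
It is enough to prove that $\int|h-h_0|\to0$ along every sequence in $\Yc_g$ with $\min_{i\in\Lc}|y_i|\to\infty$.
When $\bbe$ is confined to a bounded set, Lemma \ref{lem:f} shows that $h\to h_0$ and that eventually $h\le\{4\Lambda(2\si)\}^\ell h_0$.
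This bound is integrable, because $h_0$ is integrable and $h_0\lesssim\pi(\bbe,\si)\si^{-k}$.
By dominated convergence, it remains to find $\delta>0$ such that
\begin{equation}
\int_{\Omega_B\times(0,\infty)}h\,d(\bbe,\si)\lesssim B^{-\delta}\qquad(\y_\Lc\in\Yc_g),\label{eq:shell}
\end{equation}
since the right side is summable over the powers of $2$.

Choose $C\ge1$ so that $|\x_i^\top\bbe|\le CB/2$ on $\Omega_B$ for all $i$.
For $i\in\Lc$ and $\bbe\in\Omega_B$, the definition of $f$ and Lemma \ref{lem:f}(ii) give
\begin{equation}
\frac{f_\si(r_i)}{f(y_i)}\lesssim
\begin{cases}
B\Lambda(B)/(\si+|r_i|),&|y_i|\le CB,\\
\Lambda(\si),&|y_i|>CB.
\end{cases}\label{eq:ratio}
\end{equation}
If $\si>B$, both bounds are at most $\Lambda(\si)$, and so $h\lesssim\pi(\bbe,\si)\si^{-k}\Lambda(\si)^\ell\lesssim\pi(\bbe,\si)B^{-1/2}$.

Let $\si\le B$.
Form $\y'$ by replacing the outliers with $|y_i|>CB$ by distinct integers in $(CB,CB+\ell]$.
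Then $\y'_\Lc\in\Yc_g$, and in both cases of \eqref{eq:ratio} the ratio is $\lesssim B\Lambda(B)/(\si+|y_i'-\x_i^\top\bbe|)$.
By (A1),
\[
\int_{\Omega_B}h\,d\bbe\lesssim\pi(\si)(\si/B)^\nu B^{\ell+\ep}Q(B,\si;\y').
\]
For $1<\si\le B$, \eqref{eq:trivial} bounds this by a multiple of
\[
\pi(\si)B^{2\ep-k}(B/\si)^{\ell-1-\nu}\le\pi(\si)B^{2\ep}\max\{B^{-k},B^{\ell-k-1-\nu}\}.
\]
For $\si\le1$, the hypothesis bounds it by a multiple of $\pi(\si)\si^{\nu-\eta-\ep}B^{\ell+\Delta-k-1-\nu+2\ep}$.
When $\ep$ is small, all these powers of $B$ are negative and $\eta+\ep-\nu<\alpha$.
The latter inequality and (A1) imply $\int_0^1\si^{\nu-\eta-\ep}\pi(\si)\,d\si<\infty$.
This proves \eqref{eq:shell}.
\end{pf}

The second lemma turns good approximations by integers into large marginal likelihoods.

\begin{lem}
\label{lem:lower}
Assume {\rm(A2)}.
Fix $\tau\ge0$, $1\le s\le p$ and $A\subset J\subset\Lc$.
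Consider a sequence of vectors $\bbe^*$, each with at most $s$ nonzero coordinates, such that $\om=\|\bbe^*\|\to\infty$,
\[
|\x_i^\top\bbe^*|\gtrsim\om\quad(i\in J),\qquad\di{\x_i^\top\bbe^*}\lesssim\om^{-\tau}\quad(i\in A).
\]
Let $y_i$ be an integer nearest to $\x_i^\top\bbe^*$ for $i\in J$, and let $y_i=\lceil\om\rceil$ for $i\in\Lc\setminus J$.
Then $\min_{i\in\Lc}|y_i|\to\infty$ and
\[
R(\y)\gtrsim\om^{\kappa}(\log\om)^{(1+\gamma)(|A|-k)-1-\gamma/2},
\]
where $\kappa=|J|-k-s(1+\nu)+\tau\{|A|-s(1+\nu)-\alpha\}$.
\end{lem}

\begin{pf}{Proof}
Put $t=\om^{-\tau}$ and restrict the integral defining $m(\y)$ to the box $\|\bbe-\bbe^*\|\le t$, $t/2<\si\le t$.
Over this box, the $j$th factor in (A2) has integral $\gtrsim1$ in $\beta_j$ if $\beta_j^*=0$, and $\gtrsim(t/\om)^{1+\nu}$ otherwise.
So the box has prior probability
\[
\gtrsim(t/\om)^{s(1+\nu)}t^\alpha(\log\om)^{-1-\gamma/2}.
\]
On the box, $|r_i|\lesssim t$ for $i\in A$, $|r_i|\lesssim1$ for $i\in J\setminus A$, and $|r_i|\lesssim\om$ for $i\in I\setminus J$.
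In these three cases, $f_\si(r_i)$ is at least a positive multiple of $1/t$, of $1/\Lambda(\om)$ and of $1/\{\om\Lambda(\om)\}$, respectively.
Finally, $|y_i|\gtrsim\om$ and $1/f(y_i)\gtrsim\om\Lambda(\om)$ for $i\in\Lc$.
The product of these bounds is the stated one.
\end{pf}

The third lemma is the arithmetic input for algebraic designs.
That ratios such as $\lambda(A)$ govern Diophantine exponents is known: see Aka et al.\ (2014) and Breuillard and de Saxc\'e (2021), who also treat multiplicative exponents.
The Appendix derives the form that we need directly from the Subspace Theorem.

\begin{lem}
\label{lem:subspace}
Let $\X$ have algebraic entries and let $\ep>0$.
The following hold for all large $B$, all $\bbe\in\Omega_B$ and all $\y_\Lc\in\Z^\Lc$.
\begin{itemize}
\item[{\rm(i)}] The sets $A(u)=\{i\in\Ih:|r_i|\le B^{-u}\}$ satisfy $\int_0^\infty\lambda(A(u))\,du\le1+\ep$.
\item[{\rm(ii)}] If the minors of $\X$ and $1$ are linearly independent over $\Q$, then $\prod_{j>p}\rho_j\ge B^{k-\ep}$.
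\end{itemize}
\end{lem}

\begin{pf}{Proof of Theorem \ref{thm:generic}}
(i) We claim that, for the designs in question and every $\ep>0$,
\begin{equation}
Q(B,\si;\y)\lesssim(B/\si)^\ep B^{-k}\qquad(\si\le1,\ \y_\Lc\in\Z^\Lc).\label{eq:generic}
\end{equation}
For the algebraic designs, this follows from Lemma \ref{lem:subspace}(ii) and the first inequality in \eqref{eq:order}.
For the other assertion, fix $\X_\Kc$ in general position, $\y_\Kc$ and an integer $N\ge1$, and draw the entries of $\X_\Lc$ independently and uniformly from $[-N,N]$.
For every $\y_\Lc\in\Z^\Lc$,
\[
Q(B,\si;\y)\le G(B,\si):=\int_{\Omega_B}\prod_{i\in\Pc\cup\Kc}\frac1{\si+|r_i|}\prod_{i\in\Lc}\frac1{\si+\di{\x_i^\top\bbe}}\,d\bbe.
\]
Put $c_0=1/(4pN)$, and let $i\in\Lc$ and $|\beta_j|\ge c_0$.
Given all entries except $x_{ij}$, the variable $\x_i^\top\bbe$ is uniform on an interval of length at least $1/(2p)$.
The function $1/(\si+\di{\cdot})$ has period $1$ and integral $2\log\{1+1/(2\si)\}$ over a period.
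Hence
\begin{equation}
\mathrm E\big[1/(\si+\di{\x_i^\top\bbe})\big]\lesssim\log(2/\si).\label{eq:mean}
\end{equation}
The rows are independent, and \eqref{eq:large} and \eqref{eq:log} apply to $\Pc\cup\Kc$ with constants free of $\X_\Lc$.
It follows that $\mathrm E[G(B,\si)]\lesssim B^{-k}\{\log(2B/\si)\}^{p+\ell}$.
So the sum of $(\si/B)^\ep B^kG(B,\si)$ over large powers $B$ of $2$ and $\si=1,1/2,1/4,\dots$ has finite mean, and is finite almost surely.
Since $G$ decreases in $\si$, \eqref{eq:generic} holds almost surely.
Only countably many choices of $N$, $\Kc$, $\y_\Kc$ and rational $\ep$ occur, so Fubini's theorem gives a single null set of designs.
It involves neither $\gamma$ nor the prior.

By \eqref{eq:main}, there is $\theta\in(0,1)$ with $\theta(\ell-1)<\alpha+\nu$ and $\ell<k+\nu+\theta$.
The geometric mean of \eqref{eq:trivial} and \eqref{eq:generic}, with weights $\theta$ and $1-\theta$, is
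\begin{equation}
Q(B,\si;\y)\lesssim(B/\si)^\ep B^{-k-\theta}\si^{-\theta(\ell-1)}.\label{eq:interpolate}
\end{equation}
Lemma \ref{lem:upper} now applies with $\Delta=1-\theta$ and $\eta=\theta(\ell-1)$.

(ii) Draw only the last $p-1$ columns of $\X_\Lc$ at random.
On the part of $\Omega_B$ where $\max_{j\ge2}|\beta_j|\ge c_0$, inequality \eqref{eq:mean} is still valid.
The contribution of this part to $Q$ therefore satisfies \eqref{eq:interpolate} for almost every design.
On the remaining part, $|\x_i^\top\bbe-\beta_1|<1/4$ for all $i\in\Lc$.
The outliers with $|r_i|\le1/4$ then satisfy $|y_i-\beta_1|<1/2$, so they are equal and number at most $g$.
By \eqref{eq:large}, at most $p-1+g$ of the $\rho_j$ are at most $1/4$.
By \eqref{eq:order}, this part contributes $\lesssim(B/\si)^\ep B^{-k-1}\si^{-(g-1)}$.
Apply Lemma \ref{lem:upper} with $\Delta=1-\theta$ and $\eta=\max\{\theta(\ell-1),g-1\}$.

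(iii) Suppose that the $x_{ip}$, $i\in\Lc$, are integer combinations of $D\ge2$ real numbers $\xi_1,\dots,\xi_D$ with $\xi_1\ne0$.
By Dirichlet's theorem, there are infinitely many positive integers $q$ with $\di{q\xi_h/\xi_1}\le q^{-1/(D-1)}$ for $h=2,\dots,D$.
The vectors $\bbe^*=(q/\xi_1)\bm e_p$ meet the requirements of Lemma \ref{lem:lower} with $s=1$ and $A=J=\Lc$, both for $\tau=0$ and for $\tau=1/(D-1)$.
The better of the two choices gives
\begin{equation}
R(\y)\gtrsim\om^\kappa(\log\om)^{(1+\gamma)(\ell-k)-1-\gamma/2},\qquad
\kappa=\ell-k-1-\nu+\frac{(\ell-1-\alpha-\nu)_+}{D-1}.\label{eq:dirichlet}
\end{equation}
We may always take $D=\ell$ and let the $\xi_h$ be the $x_{ip}$ themselves.
Then $\kappa$ is the left side of \eqref{eq:main} minus the right side.
If \eqref{eq:main} fails, then $\kappa\ge0$ and $\ell\ge k+1$, so $R(\y)\gtrsim(\log\om)^{\gamma/2}\to\infty$.
With an intercept and $p\ge2$, general position makes the $x_{ip}$ distinct, and so the outliers are eventually distinct.
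\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:example}}
Suppose that the stated inequality holds, so that $\mu<\infty$.
Let $\beta\in\Omega_B$.
If $\rho_2\le1$, then by \eqref{eq:large} the two smallest residuals belong to outliers $i\ne j$, and
\begin{equation}
x_jr_i-x_ir_j=(y_i-y_j)\xi+(jy_i-iy_j).\label{eq:pair}
\end{equation}
The integer $y_i-y_j=(i-j)\beta+r_i-r_j$ is nonzero and of size $\lesssim B$.
Hence $\rho_2\gtrsim B^{1-\mu-\ep}$, and this is also true if $\rho_2>1$.
For $0<\eta<\alpha+\nu$, we have
\[
\prod_{j=2}^\ell\frac1{\si+\rho_j}\le\si^{-\eta}\rho_2^{-(\ell-1-\eta)}.
\]
By \eqref{eq:order}, Lemma \ref{lem:upper} applies with $\Delta=(\mu-1)(\ell-1-\eta)$ once $\eta$ is close to $\alpha+\nu$.

Conversely, for $0\le\tau<\mu-1$, let $\beta^*$ run through the positive integers $q$ with $\di{q\xi}\le q^{-\tau}$.
Since $\di{x_iq}=\di{q\xi}$, Lemma \ref{lem:lower} applies with $s=1$ and $A=J=\Lc$.
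Under the reverse inequality, $\kappa=\ell-k-1-\nu+\tau(\ell-1-\alpha-\nu)$ is positive for some such $\tau$.
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:algebraic}}
(i) Choose $\eta\in(0,\alpha+\nu)$ so that $(\eta,\alpha+\nu)$ contains no integer and $\Delta=\max_{A\in\Ac}(|A|-p-\eta)/\lambda(A)$ satisfies $\ell+\Delta<k+1+\nu$.
Every $A$ with $|A\setminus\Lc|\le p-1$, whether or not it belongs to $\Ac$, then satisfies
\[
(|A|-p)_+\le\eta+\Delta\lambda(A).
\]
By \eqref{eq:large}, this applies to $A(u)$ for all $u\ge0$.
Write $\si=B^{-v}$ with $v\ge0$.
For each $j$, we have $-\log_B(\si+\rho_j)\le\int_0^v1(\rho_j\le B^{-u})\,du$.
Summing and using Lemma \ref{lem:subspace}(i), we get
\[
\log_B\prod_{j=p+1}^{p+\ell-1}\frac1{\si+\rho_j}\le\int_0^v(|A(u)|-p)_+\,du\le\eta v+\Delta(1+\ep).
\]
Now \eqref{eq:order} and Lemma \ref{lem:upper} give the result.

(ii) If $\Delta^*=0$, Theorem \ref{thm:generic}(iii) applies.
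Otherwise let $A$ attain $\Delta^*$ and let $W$ attain $\lambda(A)$.
Put $w=\dim W$, $d=\dim(W\cap V_A)$ and $\tau=1/\lambda(A)=d/(w-d)$, and note that $\tau\le p$.
Decompose $\z\in W$ orthogonally as $\z'+\z''$ with $\z'\in W\cap V_A$.
The symmetric convex subset $\{\|\z'\|\le T,\ \|\z''\|\le CT^{-\tau}\}$ of $W$ has a volume that does not depend on $T$.
For large fixed $C$, Minkowski's convex body theorem gives a nonzero $\z\in W\cap\Z^A$ in this set for every $T$.
Since $V_A$ contains no nonzero integer vector, $\|\z\|\to\infty$ as $T\to\infty$.

Write $\z'=\X_A\bbe^*$.
Then $\om=\|\bbe^*\|\to\infty$ and $\om\lesssim T$, so $\di{\x_i^\top\bbe^*}\lesssim\om^{-\tau}$ for $i\in A$.
Along a subsequence, the set $J=\{i\in\Lc:|\x_i^\top\bbe^*|\ge2c\om\}$ is constant.
It satisfies $|J|\ge\ell-(p-1)$ and $|A\cap J|\ge|A|-2(p-1)$.
Lemma \ref{lem:lower}, applied with $s=p$ and the sets $A\cap J\subset J$, gives
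\[
\kappa\ge\ell+\Delta^*-k-1-\nu-(1+\tau)(p-1)(2+\nu)>0.
\]
Hence $R(\y)\to\infty$.
\end{pf}

\begin{pf}{Proof of Corollary \ref{cor:field}}
For (i), we may assume that the column is the last one.
Its entries are integer combinations of $\xi^h/N$, $0\le h<D$, for some positive integer $N$.
So \eqref{eq:dirichlet} holds with $\kappa>0$.

For (ii), we have $x_{ij}=x_{i1}i^{(j-1)D}$ with $x_{i1}>0$.
Each minor of $\X$ is thus a positive multiple of a generalized Vandermonde determinant, and is nonzero.
By Theorem \ref{thm:algebraic}(i), it is enough to show that $\lambda>0$ on $\Ac$ and that $\Delta^*\le(\ell-1-\alpha-\nu)_+/(D-1)$.

If $p=1$, then $\lambda(A)=\min\{|A|,D\}-1$ on $\Ac$.
The ratio defining $\Delta^*$ increases with $|A|$, which gives the claim when $\ell\ge D$.

If $\alpha+\nu>pD-2$, then each $A\in\Ac$ has at most $\ell+p-1$ elements and contains a set $A'\subset\Lc$ of size $pD$.
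The projection $\R^A\to\R^{A'}$ preserves rationality and is injective on $V_A$, so $\lambda(A)\ge\lambda(A')$.
It remains to prove $\lambda(A')\ge D-1$.
Write $\X_{A'}=\bm U\bm\Xi$, where $\bm U$ is an invertible integer Vandermonde matrix and $\bm\Xi=\bm I_p\otimes(1,\xi,\dots,\xi^{D-1})^\top$.
Let $W$ be rational with $\dim(W\cap V_{A'})=d$.
Field embeddings preserve ranks, so the complexification of the rational space $\bm U^{-1}W$ meets the column space of each of the $D$ conjugates of $\bm\Xi$ in dimension $d$.
These column spaces form a direct sum, because the conjugates of $\xi$ are distinct.
Therefore $\dim W\ge Dd$.
\end{pf}

\section{Appendix. Proof of Lemma \ref{lem:subspace}}
We use the Subspace Theorem in the following form (Schmidt, 1980, Chapter VI, Theorem 1F).
{\it Given $\ep>0$ and $N\ge2$ linearly independent linear forms in $N$ variables with algebraic coefficients, the absolute value of their product is at least $\|\z\|^{-\ep}$ for all $\z\in\Z^N$ outside a finite union of proper linear subspaces.}

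\begin{pf}{Proof of Lemma \ref{lem:subspace}}
We first derive an inequality that serves for both parts.
Consider a sequence of triples $(B,\bbe,\y)$ with $B\to\infty$ and $\bbe\in\Omega_B$.
Suppose that a fixed set $A\subset\Ih$ with $a=|A|>p$ carries the $a$ smallest residuals, and that $r_i/B\to0$ for $i\in A$.
After passing to a subsequence, we may write $A=\{i_1,\dots,i_a\}$ with $|r_{i_j}|=\rho_j$ throughout.
Put $A_j=\{i_1,\dots,i_j\}$.

Among all further subsequences, choose one for which the affine hull of the vectors $\y_A$ has the least dimension.
Write this hull as $\y^0+W$, where $\y^0\in\Z^A$ and $W$ is rational of dimension $w$.
By minimality, each proper affine subspace of the hull contains only finitely many terms.
Only the outliers vary, so $w\le\ell$.
If $\bm v$ is a limit point of $\bbe/B$, then $\X_A\bm v$ is a nonzero limit point of $(\y_A-\y^0)/B$.
Hence $d=\dim(W\cap V_A)\ge1$.

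For $p<j\le a$, define a linear form on $\R^A$ by
\[
\Phi_j(\y_A)=y_{i_j}-\x_{i_j}^\top\X_{A_p}^{-1}\y_{A_p}.
\]
It has algebraic coefficients and vanishes on $V_A$.
We may therefore replace $\y_A$ by the vector of residuals, which shows that $|\Phi_j(\y_A)|\lesssim\rho_j$.
The common kernel of $\Phi_{p+1},\dots,\Phi_j$ in $\R^{A_j}$ is $V_{A_j}$.
So if $W_j$ is the projection of $W$ onto $\R^{A_j}$, the rank of these forms on $W$ is
\[
c_j=\dim W_j-\dim(W_j\cap V_{A_j}).
\]
Put $c_j=0$ for $j\le p$ and $H=\{j:p<j\le a,\ c_j>c_{j-1}\}$.
The $w-d$ forms $\Phi_j$, $j\in H$, are independent on $W$.
Complete them to a basis of the dual of $W$ by $d$ coordinate forms, each of which has size $\lesssim B$ at $\y_A$.

Let $\bm u_1,\dots,\bm u_w$ be a basis of the lattice $W\cap\Z^A$.
Substitute $z_0\y^0+z_1\bm u_1+\dots+z_w\bm u_w$ into the $w$ forms, and adjoin the form $z_0$.
This gives $w+1$ independent forms in $w+1$ variables.
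The terms of our sequence correspond to integer points with $z_0=1$ and $\|\z\|\lesssim B$.
A proper linear subspace cannot contain the whole hyperplane $z_0=1$, so it contains only finitely many terms.
The Subspace Theorem, applied with $\ep/4$, now shows that eventually
\begin{equation}
\prod_{j\in H}\rho_j\ge B^{-d-\ep/2}.\label{eq:schmidt}
\end{equation}

(i) Suppose that the assertion fails along a sequence with $B\to\infty$.
We may assume that $A=A(0)$ is constant.
Then $|A|>p$, since otherwise the integral is zero, and the construction above applies.
For $j>p$, the projection onto $\R^{A_j}$ is injective on $V_A$, so $\dim(W_j\cap V_{A_j})\ge d$.
As $W_j$ is rational, $c_j\ge d\lambda(A_j)$, and this is trivially true for $j\le p$.
Since $A(u)=A_{|A(u)|}$, it follows from \eqref{eq:schmidt} that
\[
d\int_0^\infty\lambda(A(u))\,du\le\int_0^\infty c_{|A(u)|}\,du=\sum_{j\in H}\log_B(1/\rho_j)\le d+\ep/2,
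\]
which is a contradiction.

(ii) Again take a sequence along which the assertion fails.
We may assume that each $|r_i|/B$ has a limit in $[0,\infty]$.
Let $A$ be the set of indices for which the limit is zero.
If $|A|\le p$, then $\prod_{j>p}\rho_j\gtrsim B^n$, which is impossible.
So the construction above applies.

Every rational subspace $U\subset\R^A$ of dimension $a-p$ is complementary to $V_A$.
To see this, append an integer basis of $U$ to the columns of $\X_A$.
The Laplace expansion of the resulting determinant is a nontrivial integer combination of the $p\times p$ minors of $\X_A$.
Up to sign, these are distinct members of the family formed by $1$ and the minors of $\X$, so the determinant is nonzero.

Since $d\ge1$, the space $W$ is contained in no such $U$.
Hence $w>a-p$, and $W$ contains such a $U$.
Thus $W+V_A=\R^A$ and $w-d=a-p$.
It follows that $H=\{p+1,\dots,a\}$ and $d\le\ell-a+p$.
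The $p+n-a$ residuals outside $A$ are $\gtrsim B$, so \eqref{eq:schmidt} gives
\[
\prod_{j>p}\rho_j\gtrsim B^{p+n-a}B^{-(\ell-a+p)-\ep/2}=B^{k-\ep/2}.
\]
This contradicts the choice of the sequence.
\end{pf}

\begin{thebibliography}{99}
\bibitem{abrs} Aka, M., Breuillard, E., Rosenzweig, L. and de Saxc\'e, N. (2014). On metric diophantine approximation in matrices and Lie groups. arXiv:1410.3996.
\bibitem{bs} Breuillard, E. and de Saxc\'e, N. (2021). A subspace theorem for manifolds. arXiv:2101.04055.
\bibitem{d} Desgagn\'e, A. (2015). Robustness to outliers in location-scale parameter model using log-regularly varying distributions. {\it The Annals of Statistics}, {\bf 43}, 1568--1595.
\bibitem{dh} Donoho, D.L. and Huber, P.J. (1983). The notion of breakdown point. In {\it A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.
\bibitem{fs} Fern\'andez, C. and Steel, M.F.J. (1999). Multivariate Student-$t$ regression models: pitfalls and inference. {\it Biometrika}, {\bf 86}, 153--167.
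\bibitem{g} Gagnon, P. (2025). Simple proof of robustness for Bayesian heavy-tailed linear regression models. arXiv:2501.06349.
\bibitem{gdb} Gagnon, P., Desgagn\'e, A. and B\'edard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. {\it Bayesian Analysis}, {\bf 15}, 389--414.
\bibitem{h} Hamura, Y. (2023). A simple proof of posterior robustness. arXiv:2301.06099.
\bibitem{his1} Hamura, Y., Irie, K. and Sugasawa, S. (2022). Log-regularly varying scale mixture of normals for robust regression. {\it Computational Statistics \& Data Analysis}, {\bf 173}, 107517.
\bibitem{his2} Hamura, Y., Irie, K. and Sugasawa, S. (2024). Posterior robustness with milder conditions: contamination models revisited. arXiv:2303.00281.
\bibitem{mar} Marusic, J., Avella Medina, M. and Rush, C. (2025). A theoretical framework for M-posteriors: frequentist guarantees and robustness properties. arXiv:2510.01358.
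\bibitem{o} O'Hagan, A. (1979). On outlier rejection phenomena in Bayes inference. {\it Journal of the Royal Statistical Society, Series B}, {\bf 41}, 358--367.
\bibitem{s} Schmidt, W.M. (1980). {\it Diophantine Approximation}. Lecture Notes in Mathematics, {\bf 785}. Springer.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}
{\LARGE\bf Supplementary Materials}
\end{center}

\section{The Error Density and Propriety of the Posterior}
The first lemma is standard; compare Hamura et al.\ (2022) and Hamura (2023).

\begin{lem}
\label{lem:f}
Let $u\in\R$ and $\si>0$.
\begin{itemize}
\item[{\rm(i)}] As $|y|\to\infty$, $f_\si(y-u)/f(y)\to1$.
\item[{\rm(ii)}] If $|y|\ge\max\{1,2|u|\}$, then $f_\si(y-u)/f(y)\le4\Lambda(2\si)$.
\end{itemize}
\end{lem}

\begin{pf}{Proof}
The ratio is the product of $(1+|y|)/(\si+|y-u|)$ and $\Lambda(|y|)/\Lambda(|y-u|/\si)$, and both factors tend to $1$.
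In (ii), the first factor is at most $4$.
The second is at most $\Lambda(2\si)$, because $\Lambda$ is increasing and $\Lambda(ab)\le\Lambda(a)\Lambda(b)$.
\end{pf}

The second lemma supports the remarks on propriety in the main text.

\begin{lem}
\label{lem:proper}
Let $\X$ be in general position and let $\emptyset\ne\Ic\subset I$.
\begin{itemize}
\item[{\rm(i)}] Assume {\rm(A1)}.
If no $p+1$ of the equations $r_i=0$, $i\in\Pc\cup\Ic$, have a common solution, then $m(\y_\Ic)<\infty$.
For almost every $\X$, and for the design of Theorem \ref{thm:example}, this is so whenever the $y_i$, $i\in\Ic$, are nonzero integers.
\item[{\rm(ii)}] Assume {\rm(A2)}.
If a vector $\bbe^*$ with one nonzero coordinate fits $g>1+\alpha+\nu$ observations in $\Ic$ exactly, then $m(\y_\Ic)=\infty$.
\end{itemize}
\end{lem}

\begin{pf}{Proof}
In this proof the constants may depend on $\y$.

(i) By (A1), $\pi(\bbe|\si)\le M\prod_{j=1}^p\si^{-1}(1+|\beta_j|/\si)^{-1-\nu/p}$.
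Each of these $p$ factors, and each likelihood factor, is $\lesssim1/|r_i|$ and has an integral over $r_i$ that is finite and free of $\si$.
By hypothesis, the $(p+1)$th smallest of the $|r_i|$, $i\in\Pc\cup\Ic$, is bounded away from zero.
Integrating the factors of the $p$ smallest residuals and bounding the others gives $m(\y_\Ic)\lesssim\int\pi(\si)\,d\si=1$.
For nonzero integer responses and $A\subset\Pc\cup\Ic$ with $|A|=p+1$, the determinant of $(\X_A,\y_A)$ is a nonzero polynomial in the entries of $\X$.
There are countably many such polynomials, which gives the assertion for almost every $\X$.
For the design of Theorem \ref{thm:example}, $\beta=0$ fits no observation, and the right side of \eqref{eq:pair} vanishes only if $y_i=y_j=0$.

(ii) Consider the box $\|\bbe-\bbe^*\|\le t$, $t/2<\si\le t$.
Up to powers of $\log(2/t)$, it has prior probability $\gtrsim t^{1+\nu+\alpha}$, and the likelihood on it is $\gtrsim t^{-g}$.
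Letting $t\to0$ gives $m(\y_\Ic)=\infty$.
\end{pf}

\end{document}
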